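\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\title{The Optimal Round Complexity of Federated Training\\ on Count-Sketched Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Count-sketching the weights of a network lets federated clients help train a model that they cannot store. The convergence theorem of \texttt{Comfetch} gives a $T^{-1/2}$ rate for the sketched loss. It requires several sketches per layer, bounded gradients and heavy hitters, and it leaves open the single-sketch scheme used in practice. We determine the optimal complexity of training with one random sketch per layer, without any of these conditions. Let $\kappa$ be the compression ratio and $K=\kappa L\Delta/\eps^2$, where $L$ is the smoothness constant and $\Delta$ the initial gap. With $N$ client calls per round and gradient noise $\sigma^2$, the dimension-free number of rounds needed to reach an $\eps$-stationary point of the expected sketched loss is
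\[
\Theta\Bigl(K+\frac{K\sigma^2}{N\eps^2}+\frac{\beta^2K^{3/2}}{\kappa N}\Bigr).
\]
Here $\beta=\kappa$ if all hash buckets have the same size, and $\beta=\Theta(\kappa+\ln K/\ln(2+\kappa^{-1}\ln K))$ for the standard count sketch. The lower bound holds for every randomized server that uses randomly drawn sketches, even if it selects and reuses them adaptively and all clients have the same loss. In particular, the rare overloaded buckets of the standard count sketch have a cost that no such server can avoid.
\end{abstract}

\section{Introduction}
In federated learning (FL), a server trains a model using gradients that clients compute on private data. Most compression methods for FL shorten the messages, but still expect every client to hold the whole model.

\textbf{Sketched Clients.} \texttt{Comfetch} \citep{comfetch} removes this requirement. For each weight matrix $W$ with $d$ rows, the server draws a count sketch $H\in\R^{c\times d}$ and sends $HW$. The client differentiates the network with weights $H^\top HW$ and returns a gradient with only $c$ rows. Write $\kappa=d/c$. Theorem~1 of \citet{comfetch} bounds the squared gradient norm of the sketched loss after $T$ rounds, with leading term\footnote{This is the bound reached in their proof, which telescopes the sketched loss and uses $G^2$ as a second-moment bound for its stochastic gradients. The printed statement has $G^2/c$ in place of $G^2$.}
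\begin{equation}\label{eq:old}
O\bigl((\kappa L\Delta+G^2)/\sqrt T\bigr).
\end{equation}
That theorem assumes bounded gradients and heavy hitters, and concerns a fixed median of logarithmically many sketches. The algorithm itself draws one new sketch per layer in every round, and its authors list the missing single-sketch guarantee as an open direction. The later MAST framework \citep{mast} covers one fresh linear sketch. Its SGD bound for the standard count sketch grows with $d$ even at a fixed compression ratio, and we know of no lower bound for the problem.

\textbf{Our contributions.} \textbf{(1)} We give a single-sketch method, \texttt{CapFetch}, that keeps the client computation of \texttt{Comfetch} and changes the server. It needs \emph{no heavy hitters, no gradient bound and no bound on heterogeneity}. Its rate is independent of the dimension, and the error due to sketching decays as $(NT)^{-2/3}$, up to logarithms for the standard sketch (Theorem~\ref{thm:upper}). \textbf{(2)} We prove a \emph{lower bound that matches up to an absolute constant}, jointly in the compression ratio, accuracy, noise and number of calls per round (Theorem~\ref{thm:lower}). This is the main technical result. \textbf{(3)} The two bounds show that \emph{the tail of the bucket sizes determines the complexity}. With exact gradients and fixed $\kappa$ and $N$, the standard count sketch needs more rounds than a balanced one, by a factor of order $(\ln K/\ln\ln K)^2$.

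\section{Preliminaries and Problem Setup}
We first define the objective and the sketches, and then the class of protocols.

\subsection{Federated Learning Setup}
A model $W=(W^\ell)_\ell$ consists of finitely many matrices, each with $d$ rows and any number of columns. The norm $\|\cdot\|$ is the Euclidean norm of all entries. There is a finite population of clients, of any size. Client $i$ has loss $f_i$, and $f$ is the average of the $f_i$.

\subsection{Count Sketch}
Let $c\le d$ and $\kappa=d/c$. A count sketch \citep{charikar} is a matrix $H\in\R^{c\times d}$ whose $j$th column has a single nonzero entry $s_j$, in position $h(j)$. The $s_j$ are independent uniform signs, independent of the hash $h:[d]\to[c]$. We consider two laws for $h$.
\begin{itemize}
\item \emph{Independent hashing}, the standard choice: $h$ is a uniformly random map.
\item \emph{Balanced hashing}: $\kappa$ is an integer and $h$ is uniform among the $\kappa$-to-one maps.
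\end{itemize}
A \emph{bucket} $\cB\subseteq[d]$ is a nonempty fiber of $h$, and $|\cB|$ is its \emph{load}. Let $P_\cB$ be the projection onto the signed indicator vector of $\cB$. These projections are mutually orthogonal, and
\[
R:=H^\top H=\sum_\cB|\cB|P_\cB .
\]
Layers are sketched independently, and $HW$ and $RW$ are understood layer by layer. The objective is the expected loss of the sketched network,
\begin{equation}\label{eq:F}
F(W)=\E_H f(RW),\qquad \nabla F(W)=\E_H\bigl[R\,\nabla f(RW)\bigr].
\end{equation}
Thus $F$ is the function for which single-sketch \texttt{Comfetch} computes unbiased gradients.

\subsection{Sketch Protocols}
In a \emph{call}, the server sends a sketch $H$ and a matrix $V$ with $c$ rows for each layer to a client $i$. The client returns $Hg$, where $g$ is a stochastic gradient of $f_i$ at $H^\top V$.

A \emph{sketch protocol} is given an initial model $W_0$ and a pool of $P$ independent sketches for each layer. It runs for $T$ rounds, makes at most $N$ calls in each, and outputs an arbitrary model $\hat W$. Each call uses sketches from the pool. The choice of client, sketches and $V$ may depend on the entire pool, on private randomness and on all answers from earlier rounds. The server has unlimited memory and computation. Single-sketch \texttt{Comfetch} is such a protocol, with any form of server momentum, error feedback or adaptive step size.

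\section{Related Work}
\citet{ivkin} and \citet{rothchild} count-sketch the gradients, and \citet{huang} prove lower bounds for compressed communication. In those settings clients hold a full model and the objective is $f$. When the model itself is compressed, gradient methods are in general biased for $f$ \citep{khaled19,shulgin}. This motivates guarantees for the sketched loss, as in \citet{comfetch}.

The closest work is MAST \citep{mast}, which studies the objective \eqref{eq:F} for general unbiased linear sketches. Its nonconvex SGD bound depends on the largest possible operator norm of $R$. For exact gradients it gives $O(\kappa K^2)$ calls under balanced hashing and $O(d^2K^2/\kappa)$ under independent hashing. MAST also studies variance reduction over sketches. For exact gradients of bounded variance, the $\eps^{-3}$ dependence is familiar from SPIDER and PAGE \citep{spider,page}, and we do not claim that exponent as new. Our estimator uses the tree structure of \citet{asi} and \citet{arora}; see also \citet{snvrg}. Bounding gradient moments by function values follows \citet{khaled23} and MAST. The ingredient specific to count sketches is a cap on bucket loads, at a level that turns out to be optimal.

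Our lower bound uses the gated chain and soft projection of \citet{carmon} and the Bernoulli oracle of \citet{arjevani}. \citet{peng} hide a weak dense signal in individually smooth components to obtain tight finite-sum bounds, and \citet{chen} confine the masking noise to the last open gate. We use versions of both devices. Those constructions choose their components freely. Here all components $W\mapsto f(RW)$ come from one $L$-smooth function, and the dependence on $\kappa$ and $\beta$ has to be extracted from the geometry of the sketches.

\section{CapFetch}
Algorithm~\ref{alg} takes a load parameter $\beta$, specified in Section~\ref{sec:theory}. It restores gradients with the \emph{capped} operator
\begin{equation}\label{eq:cap}
\bar R=\sum_{\cB:\,|\cB|\le5\beta}|\cB|P_\cB .
\end{equation}

\begin{algorithm}[ht]
\caption{\texttt{CapFetch}}\label{alg}
\begin{algorithmic}[1]
\Require $W_0$, step size $\gamma$, number of steps $S$, depth $J$, batch sizes $B_0,\dots,B_J$, load parameter $\beta$
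\For{$t=0,\dots,S-1$}
\State Let $j$ be the largest integer in $\{0,\dots,J\}$ such that $2^j$ divides $t$ \Comment{the \emph{level} of $t$}
\State Draw $B_j$ independent pairs of a uniform client and a fresh sketch $H$
\State For each pair, call the client with $V=HW_t$ and receive $Hg$
\If{$j=J$}
\State $v_t=$ batch average of $\bar Rg$
\Else
\State For each pair, also call the client with $V=HW_{t-2^j}$ and receive $Hg'$
\State $v_t=v_{t-2^j}+{}$batch average of $\bar R(g-g')$
\EndIf
\State $W_{t+1}=W_t-\gamma v_t$
\EndFor
\State \Return $\hat W$ drawn uniformly from $W_0,\dots,W_{S-1}$
\end{algorithmic}
\end{algorithm}

\subsection{Model Transmission and Client Update}
A selected client receives one sketch per layer and evaluates at most two sketched models, one after the other. It keeps no state between calls, and the two evaluations need not use the same minibatch. A step with more than $N$ calls is spread over several rounds.

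\textbf{Cost Complexity.} For a $d\times d$ layer, a call downloads, stores and uploads $O(cd)$ numbers, as in \texttt{Comfetch}.

\subsection{Model Update}
The server obtains $\bar Rg$ from $Hg$ by zeroing the rows of overloaded buckets and multiplying by $H^\top$. The forward pass still uses every bucket, so the objective remains \eqref{eq:F}. Under balanced hashing the cap has no effect.

\textbf{Cost Complexity.} The server keeps $O(J+1)$ models and gradient estimates, where $J$ is logarithmic in $K$.

\section{Convergence Guarantee}\label{sec:theory}
We make two assumptions.

\begin{assumption}[Smooth and Bounded Below]\label{as:smooth}
Each $f_i$ is bounded below and has an $L$-Lipschitz gradient. With $f^*$ the average of the numbers $\inf f_i$, we have $F(W_0)-f^*\le\Delta$.
\end{assumption}

\begin{assumption}[Unbiased Noise]\label{as:noise}
Calls use independent randomness, and every call satisfies
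\[
\E g=\nabla f_i(H^\top V),\qquad \E\|R(g-\nabla f_i(H^\top V))\|^2\le\sigma^2 .
\]
\end{assumption}

As in the proof of \citet{comfetch}, noise is measured on the gradient of the sketched loss. If only $f$ is smooth, one may take all $f_i=f$ and count client sampling as noise. For comparison with \eqref{eq:old}, let $G\in(0,\infty]$ satisfy $\E_{i,H}\|R\nabla f_i(RW)\|^2\le G^2$ for all $W$. The value $G=\infty$ is always allowed.

Fix $\eps>0$ such that $K:=\kappa L\Delta/\eps^2\ge1$. Under balanced hashing put $\beta=\kappa$. Under independent hashing let $\beta\ge e\kappa$ solve
\begin{equation}\label{eq:beta}
\beta\ln(\beta/\kappa)=e\kappa+\ln K,\qquad\text{so that}\qquad
\beta=\Theta\Bigl(\kappa+\frac{\ln K}{\ln(2+\kappa^{-1}\ln K)}\Bigr).
\end{equation}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:smooth}--\ref{as:noise} and either hashing law, Algorithm~\ref{alg} with the parameters \eqref{eq:params} satisfies $\E\|\nabla F(\hat W)\|^2\le\eps^2$. Its number of rounds is
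\[
O\Bigl(K+\frac{K\sigma^2}{N\eps^2}+\frac KN\min\Bigl\{\frac{\beta^2\sqrt K}{\kappa},\frac{G^2}{\eps^2}\Bigr\}\Bigr),
\]
with an absolute implied constant.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Fix either hashing law, integers $\kappa\ge2$ and $N,P\ge1$, and numbers $L,\Delta,\eps>0$ and $\sigma\ge0$ with $K\ge C_0$. For all sufficiently large $c$, with $d=\kappa c$, there is a two-layer initial model $W_0$ such that every sketch protocol with pool size $P$ and
\[
T\le\frac1{C_0}\Bigl(K+\frac{K\sigma^2}{N\eps^2}+\frac{\beta^2K^{3/2}}{\kappa N}\Bigr)
\]
has $\Pr(\|\nabla F(\hat W)\|\ge2\eps)\ge0.9$ on some instance satisfying Assumptions~\ref{as:smooth}--\ref{as:noise}. All clients of this instance have the same loss.
\end{theorem}

At fixed $\kappa$, Algorithm~\ref{alg} is a sketch protocol whose pool size does not depend on $c$. The theorems therefore determine the dimension-free round complexity under Assumptions~\ref{as:smooth}--\ref{as:noise}. For balanced hashing, or for independent hashing with $\kappa\ge\ln K$, solving for the accuracy gives
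\[
\E\|\nabla F(\hat W)\|^2=O\biggl(\frac{\kappa L\Delta}{T}+\sqrt{\frac{\kappa L\Delta\sigma^2}{NT}}+\frac{\kappa^{5/3}L\Delta}{(NT)^{2/3}}\biggr).
\]
The middle term vanishes when clients compute full local gradients, which is how \citet{comfetch} describe the client update.

\textit{Remark 1.} If the stochastic gradients $Rg$ have second moment at most $G^2$, we may take $\sigma=G$. Theorem~\ref{thm:upper} then gives $O(\kappa L\Delta/T+\sqrt{\kappa L\Delta G^2/(NT)})$ for both hashing laws. This is at most \eqref{eq:old}, and it improves with $N$.

\textit{Remark 2.} By Markov's inequality, the outputs of $\lceil\log_2(1/\delta)\rceil$ independent runs include a point with $\|\nabla F\|^2\le2\eps^2$ with probability at least $1-\delta$.

The role of $\beta$ is as follows. Buckets with load well above $\beta$ are too rare to affect $\nabla F$ at accuracy $\eps$, so the server may discard them. Buckets with load a small constant times $\beta$ are common enough to carry all the useful gradient, yet each call reveals few dimensions through them. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

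\section{Conclusion}
One count sketch per layer suffices for nonconvex federated training, and its optimal cost is determined by the compression ratio and the tail of the bucket loads.

Our guarantees concern the expected single-sketch loss. They make no claim about the unsketched loss or the median decoder. The lower bound is a worst case over smooth losses: it uses a large dimension and an initial model of large norm, and it does not restrict $G$. It also requires sketches to be drawn at random. Whether a server that designs strongly correlated sketches can do better remains open.

\appendix
\section*{Appendix}
\section{Sketches}
Let $\cB_i$ be the bucket containing $i\in[d]$ and put $n=|\cB_1|$. Then $n=\kappa$ under balanced hashing, and $n\sim1+\mathrm{Bin}(d-1,1/c)$ under independent hashing. In both cases $\kappa\le\E n\le2\kappa$.

\begin{lemma}\label{lem:sketch}
Let $Z$ be obtained from $H$ by multiplying the row of each bucket $\cB$ by a number $w(\cB)$ that depends only on the set $\cB$.
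\begin{enumerate}
\item[(a)] $\E Z^\top Z=\diag(\E\,w(\cB_i)^2)_{i\in[d]}$.
\item[(b)] If $|w|\le1$, then $\E\bigl(\sum_{i\ne j}Q_{ij}(Z^\top Z)_{ij}\bigr)^2\le2\|Q\|^2/c$ for every fixed matrix $Q$.
\item[(c)] $\E R^2=(\E n)I\preceq2\kappa I$ and $\E(R-\bar R)^2\preceq\frac{\kappa}{100K}I$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $(Z^\top Z)_{ij}=s_is_jw(\cB_i)^2\mathbf 1\{h(i)=h(j)\}$. The products $s_is_j$, $i<j$, are centered and orthonormal, and two indices collide with probability at most $1/c$. This proves (a) and (b).

By (a), $\E R^2=(\E n)I$ and $\E(R-\bar R)^2=\tau I$, where $\tau=\E[n\mathbf 1\{n>5\beta\}]$. Under balanced hashing $\tau=0$. Under independent hashing, differentiating $\E z^n=z(1+(z-1)/c)^{d-1}$ shows that for $z\ge1$,
\[
\E[nz^n]\le(\E n)\,z^2e^{\kappa(z-1)}\le2\kappa e^{3\kappa z}.
\]
Take $z=\beta/\kappa\ge e$. By \eqref{eq:beta},
\[
\tau\le2\kappa e^{3\beta-5\beta\ln z}\le2\kappa e^{-2\beta\ln z}=2\kappa e^{-2e\kappa}K^{-2}\le\kappa/(100K).\qedhere
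\]
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Put $\nu=25\beta^2/\kappa$ and $K_1=\min\{K,G^2/(\nu\eps^2)\}$. Let $J$ be the least nonnegative integer with $4^J\ge K_1$, and set
\begin{equation}\label{eq:params}
\begin{gathered}
\gamma=\frac1{4\kappa L},\qquad S=\lceil16K\rceil,\qquad B_J=\Bigl\lceil72\nu K_1+\frac{12\sigma^2}{\eps^2}\Bigr\rceil,\\
B_j=\Bigl\lceil2\nu\,2^{(J+3j)/2}+\frac{84\sigma^2}{\eps^2}2^{j/2}\Bigr\rceil\qquad(0\le j<J).
\end{gathered}
\end{equation}
Summing geometric series gives
\begin{equation}\label{eq:sums}
\sum_{j<J}\frac{\nu4^j}{B_j}\le2,\qquad\sum_{j<J}\frac{2\sigma^2}{B_j}\le\frac{\eps^2}{12}.
\end{equation}
For a random client and sketch, write $q(W)=\bar R\nabla f_i(RW)$ and $\bar q(W)=\E q(W)$.

\begin{lemma}\label{lem:moments}
The function $F$ is $2\kappa L$-smooth, and for all $W,W'$,
\begin{align*}
\E\|q(W)\|^2&\le\min\{2\nu\kappa L(F(W)-f^*),\,G^2\},\\
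\E\|q(W)-q(W')\|^2&\le2\nu\kappa^2L^2\|W-W'\|^2,\\
\|\bar q(W)-\nabla F(W)\|^2&\le\eps^2(F(W)-f^*)/(50\Delta).
\end{align*}
\end{lemma}
\begin{proof}
For a unit direction $U$, Cauchy--Schwarz and Lemma~\ref{lem:sketch}(c) give
\[
\ip{\nabla F(W)-\nabla F(W')}{U}\le L\,\E\bigl[\|R(W-W')\|\|RU\|\bigr]\le2\kappa L\|W-W'\|.
\]
Smoothness implies $\|\nabla f_i\|^2\le2L(f_i-\inf f_i)$, so $\E\|\nabla f_i(RW)\|^2\le2L(F(W)-f^*)$. The first two bounds follow because $\|\bar RU\|^2\le\min\{\nu\kappa\|U\|^2,\|RU\|^2\}$ for every $U$. For the third, a unit direction $U$ satisfies
\[
\ip{\nabla F(W)-\bar q(W)}{U}^2=\bigl(\E\ip{\nabla f_i(RW)}{(R-\bar R)U}\bigr)^2\le2L(F(W)-f^*)\frac{\kappa}{100K}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:error}
Let $e_t=v_t-\bar q(W_t)$ and $s\le S$. If $\E F(W_t)-f^*\le3\Delta$ for all $t<s$, then
\[
\sum_{t<s}\E\|e_t\|^2\le\frac{s\eps^2}6+\frac14\sum_{t<s}\E\|v_t\|^2 .
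\]
\end{lemma}
\begin{proof}
Put $\zeta_t=e_t$ if $t$ has level $J$, and $\zeta_t=e_t-e_{t-2^j}$ if $t$ has level $j<J$. Each $\zeta_t$ is centered given the earlier steps, so the $\zeta_t$ are orthogonal in $L^2$. By Lemma~\ref{lem:moments} and Assumption~\ref{as:noise}, for $t<s$,
\[
\E\|\zeta_t\|^2\le
\begin{cases}
(6\nu K_1\eps^2+\sigma^2)/B_J\le\eps^2/12&\text{at level }J,\\[3pt]
\displaystyle\frac{2\sigma^2}{B_j}+\frac{\nu2^j}{8B_j}\sum_{t'=t-2^j}^{t-1}\E\|v_{t'}\|^2&\text{at level }j<J.
\end{cases}
\]
The second line uses $\|W_t-W_{t-2^j}\|^2\le\gamma^22^j\sum_{t'}\|v_{t'}\|^2$.

Each $e_t$ is a sum of one term $\zeta$ of level $J$ and at most one term of each lower level. A term $\zeta_t$ of level $j$ occurs only in $e_t,\dots,e_{t+2^j-1}$. At a fixed level $j<J$, the intervals $[t-2^j,t)$ are disjoint. Hence
\[
\sum_{t<s}\E\|e_t\|^2\le s\Bigl(\frac{\eps^2}{12}+\sum_{j<J}\frac{2\sigma^2}{B_j}\Bigr)+\sum_{j<J}\frac{\nu4^j}{8B_j}\sum_{t<s}\E\|v_t\|^2,
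\]
and \eqref{eq:sums} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Smoothness of $F$ and the choice of $\gamma$ give
\[
F(W_{t+1})\le F(W_t)-\frac\gamma2\|\nabla F(W_t)\|^2-\frac\gamma4\|v_t\|^2+\gamma\|e_t\|^2+\gamma\|\bar q(W_t)-\nabla F(W_t)\|^2 .
\]
Suppose that $\E F(W_t)-f^*\le3\Delta$ for $t<s$, which holds for $s=1$. The expected squared bias is then at most $\eps^2/12$ at these steps. Summing and applying Lemma~\ref{lem:error},
\[
\E F(W_s)-f^*+\frac\gamma2\sum_{t<s}\E\|\nabla F(W_t)\|^2\le\Delta+\frac{\gamma s\eps^2}4 .
\]
Since $4\Delta\le\gamma S\eps^2\le4.25\Delta$, the right side is at most $3\Delta$. By induction the inequality holds for $s=S$. As $F\ge f^*$, it gives $\E\|\nabla F(\hat W)\|^2\le2\Delta/(\gamma S)+\eps^2/2\le\eps^2$.

Because $2^J\le2\sqrt K\le S$, at most $2S/2^j$ steps have level $j$, and each makes at most $2B_j$ calls. If $K_1\le1$ then $J=0$, and otherwise $\sqrt{K_1}\le2^J<2\sqrt{K_1}$. The total number of calls is therefore at most
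\[
4S\sum_{j\le J}2^{-j}B_j=O\Bigl(K\Bigl(1+\frac{\sigma^2}{\eps^2}+\nu\min\{K_1,\sqrt{K_1}\}\Bigr)\Bigr).
\]
Here $\nu\min\{K_1,\sqrt{K_1}\}\le\min\{\nu\sqrt K,G^2/\eps^2\}$. The number of rounds is at most $S$ plus the number of calls divided by $N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The hard loss is a chain of $m$ links, each with a hidden direction. A link becomes visible only after the direction of the previous link has been found. Until its own direction is found, it reveals information only through a small family of buckets with load about $b$.

Fix integers $b\ge\kappa\ge2$ and $m\ge1$, a power of two $M$, a probability $p\in(0,1]$, and $N,T,P$. We let $c\to\infty$ with $d=\kappa c$. Asymptotic notation in $d$ may depend on these fixed quantities, but not on the protocol. The letter $C$ denotes absolute constants. We also use a small absolute constant $\theta<2^{-12}$ with $1/\theta$ an integer, chosen in Lemma~\ref{lem:large}.

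\subsection{Gate and Signal Buckets}
The load $n$ converges in law to $n_\infty$, which is $\kappa$ under balanced hashing and $1+\mathrm{Poisson}(\kappa)$ under independent hashing. Assume that
\[
\pi_0:=\Pr(b\le n_\infty\le3b)>0 .
\]
Markov's inequality gives $b\pi_0\le2\kappa$. A \emph{signal bucket} has load in $[b,3b]$, and the sum of its elements is divisible by $\theta^{-2}$. A \emph{gate bucket} is any other bucket with load in $[\theta\kappa,\kappa/\theta]$. Put $\pi_B=\theta^2\pi_0$.

The matrix $R$ determines the buckets and the relative signs within them. For each $R$ fix an $H$ with $H^\top H=R$; the inner products below do not depend on this choice. Let $A_R$ and $B_R$ keep the gate rows and the signal rows of $H$, respectively, with all other rows set to zero. Put
\[
D_R=A_R+\sqrt{b/\kappa}\,B_R .
\]
Let $U_R$ be $D_R$ with the row of each bucket $\cB$ multiplied by $\sqrt\kappa/|\cB|$. The rows of $H$ are orthogonal and their squared norms are the loads, so
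\begin{equation}\label{eq:U}
U_RR=\sqrt\kappa\,D_R,\qquad\|U_R\|_{\rm op}^2\le1/\theta,\qquad\|A_R\|_{\rm op}^2\le\kappa/\theta .
\end{equation}
Call $R$ \emph{typical} if its number of buckets is within $c^{2/3}$ of the mean and it has at most $2\pi_Bd/b$ signal buckets. Call $u\in\R^d$ \emph{flat} if $|\|u\|-1|\le d^{-1/3}$ and $\|u\|_\infty\le d^{-1/3}$.

\begin{lemma}\label{lem:buckets}
There is a number $\pi_A\ge1-4\theta$ such that the following hold for large $c$.
\begin{enumerate}
\item[(a)] $R$ is typical with probability $1-o(1)$.
\item[(b)] $\E|\ip{D_Rx}{D_Rx'}-\ip x{x'}|\le7\theta\|x\|\|x'\|$ for all $x,x'$.
\item[(c)] For $Z\in\{A,B\}$, uniformly over flat $u$ and all $x$,
\[
\E\bigl(\ip{Z_Ru}{Z_Rx}/\pi_Z-\ip ux\bigr)^2=o(1)\|x\|^2 .
\]
\item[(d)] For a typical $R_0$, there are $e^{o(d)}$ typical $R$ with $\range R\subseteq\range R_0$. All but $o(d)$ buckets of each such $R$ are buckets of $R_0$, with the same relative signs.
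\end{enumerate}
\end{lemma}
\begin{proof}
Given its load, $\cB_i\setminus\{i\}$ is a uniform subset of $[d]\setminus\{i\}$. For any fixed load of at least $2$, its sum is asymptotically uniform modulo $\theta^{-2}$. So the probabilities that $\cB_i$ is a signal or a gate bucket converge, uniformly in $i$, to $\pi_B$ and to some $\pi_A$. At most $\theta d$ indices lie in buckets with load below $\theta\kappa$, so $\Pr(n<\theta\kappa)\le\theta$ by symmetry. Also $\Pr(n>\kappa/\theta)\le2\theta$. Hence $\pi_A\ge1-3\theta-\theta^2\ge1-4\theta$.

For $i\ne j$, the loads of $\cB_i$ and $\cB_j$ converge jointly to independent copies of $n_\infty$. The buckets are distinct with probability $1-o(1)$, and their other elements are then sampled uniformly without replacement. The types of $\cB_i$ and $\cB_j$ are therefore asymptotically independent, uniformly in $i\ne j$.

(a) By Chebyshev's inequality, the fraction of indices in signal buckets tends to $\pi_B$ in probability. The number of buckets is constant under balanced hashing. Under independent hashing its variance is at most $d$ by the Efron--Stein inequality.

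(b) Omitting the subscript $R$,
\[
\ip{Dx}{Dx'}=\ip{Hx}{Hx'}+\tfrac b\kappa\ip{Bx}{Bx'}-\ip{(H-A)x}{(H-A)x'} .
\]
Lemma~\ref{lem:sketch}(a,b) and Cauchy--Schwarz bound the expected error by $(\sqrt{2/c}+2\theta^2+4\theta+o(1))\|x\|\|x'\|$.

(c) The off-diagonal part of $u^\top Z_R^\top Z_Rx$ has second moment $O(\|x\|^2/c)$ by Lemma~\ref{lem:sketch}(b). The diagonal part is $\sum_iu_ix_i\mathbf 1\{\cB_i\text{ has type }Z\}$. Its mean is $\pi_Z\ip ux+o(1)\|x\|$, and its variance is at most $\|u\|_\infty^2\|x\|^2+o(1)(\sum_i|u_ix_i|)^2$.

(d) Each signed bucket indicator of $R$ is a signed sum of those of $R_0$. The numbers of buckets differ by at most $2c^{2/3}$, so at most $4c^{2/3}$ buckets of $R_0$ take part in a merge. These buckets, their grouping and their signs can be chosen in $\exp(O(c^{2/3}\ln c))$ ways.
\end{proof}

\subsection{The Hard Instance}
\paragraph{The chain.} Draw independent \emph{secrets} $z_j^k\sim\mathcal N(0,I_d/d)$ for $j\in[m]$ and $k\in[M]$, and put $u_j=M^{-1/2}\sum_kz_j^k$. With probability $1-o(1)$, all $z_j^k$ and $u_j$ are flat. Call $R$ \emph{admissible} if it is typical and all vectors $A_Ru_j/\pi_A$ and $B_Rz_j^k/\sqrt{\pi_B}$ have norm at most $2$. If all $z_j^k$ and $u_j$ are flat, Lemma~\ref{lem:buckets}(a,c) shows that a random $R$ is admissible with probability $1-o(1)$.

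Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Let $\chi=1-\Psi$ and $\rho(y)=y/\sqrt{1+\|y\|^2}$. For $y=(y_1,\dots,y_m)\in(\R^c)^m$ define
\[
a_j=\frac{\ip{A_Ru_j}{\rho(y_j)}}{\pi_A},\qquad e_j^k=\frac{\ip{B_Rz_j^k}{\rho(y_j)}}{\sqrt{\pi_B}},\qquad\psi_j=\Psi(a_j),\qquad\psi_0=1 .
\]
Put $\mu=\sqrt{b\pi_B/(\kappa M)}\le1$ and $\Gamma(a)=-\sum_{j=1}^m\psi_{j-1}(2+a_j)$. For admissible $R$ let
\begin{equation}\label{eq:phi}
\phi_{R,k}(y)=\mu\Gamma(a)-\sum_{j=1}^m\psi_{j-1}\,\chi\Bigl(\sum_{i=j}^m\psi_i\Bigr)(e_j^k-\mu a_j),
\end{equation}
and for other $R$ let $\phi_{R,k}=0$.

\begin{lemma}\label{lem:phi}
We have $|\phi_{R,k}|\le C(1+\mu m)$, $\|\nabla\phi_{R,k}\|\le Cm$ and $\|\nabla^2\phi_{R,k}\|_{\rm op}\le C$.
\end{lemma}
\begin{proof}
Let dots denote derivatives along a unit direction $(w_1,\dots,w_m)$. The functions $a_j,e_j^k,\psi_j$ are bounded by $2$, their first derivatives by $C\|w_j\|$, and their second derivatives by $C\|w_j\|^2$. Each term of $\Gamma$ involves two adjacent blocks, so $\mu\Gamma$ satisfies the bounds.

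In the remaining sum of \eqref{eq:phi}, the terms with $\sum_{i\ge j}\psi_i\ge1$ vanish near the given point. The other terms, if any, have $j\ge j_0$ for some $j_0$ with $\sum_{i\ge j_0-1}\psi_i\le2$. Since $\Psi\ge0$ has bounded second derivative, $|\Psi'|\le C\sqrt\Psi$. Therefore
\[
\sum_{i\ge j_0-1}|\dot\psi_i|\le C\sum_{i\ge j_0-1}\sqrt{\psi_i}\,\|w_i\|\le C,\qquad\sum_i|\ddot\psi_i|\le C,
\]
where $w_0=0$. For $j\ge j_0$, the factor multiplying $\psi_{j-1}$ is thus bounded by $C$, as are its first two derivatives. By the product rule, the same holds for the whole sum.
\end{proof}

\paragraph{The loss.} We now place all the $\phi_{R,k}$ in a single function. The model has layers $W^1=[\,\Xi^1\mid X\,]\in\R^{d\times(d+m)}$ and $W^2=\Xi^2\in\R^{d\times d}$. Initially $\Xi^1=\Xi^2=\Lambda I$ and $X=0$, where $\Lambda$ is large. The blocks $\Xi=(\Xi^1,\Xi^2)$ let the loss recognize the pair of sketches $(R,R')$ applied to the two layers.

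The second sketch supplies the index $k$. Given its buckets, $R'$ is uniform on a set whose size is a power of two and is at least $2^{d-c}$. For large $c$ we can therefore fix a map $k(R')\in[M]$ whose value is exactly uniform.

There are finitely many possible $R$, so we can choose $\eta>0$ with two properties. Distinct pairs $(R,R')$ are more than $2\eta$ apart. If $R$ is within $\eta$ of a matrix with columns in $\range R_0$, for some possible $R_0$, then $\range R\subseteq\range R_0$.

Write the argument of $f$ as $(Z,Y)$, where $Z=(Z^1,Z^2)$ corresponds to $\Xi$ and $Y$ corresponds to $X$. Put $\omega_{R,R'}(Z)=\chi(\|Z/\Lambda-(R,R')\|^2/\eta^2)$. These functions have disjoint supports. With an absolute constant $\lambda\in(0,1)$ chosen in Lemma~\ref{lem:ideal}, every client has the loss
\begin{equation}\label{eq:f}
f(Z,Y)=\sum_{R,R'}\omega_{R,R'}(Z)\,\phi_{R,k(R')}(U_RY)+\frac{\mu\lambda\kappa}{2\E n}\|Y\|^2+\frac12\sum_{\ell=1}^2\sum_{i=1}^d(Z^\ell_{ii}-\Lambda)^2 .
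\end{equation}

\paragraph{The noise.} A point is \emph{active} if $\omega_{R,R'}(Z)>0$ for a pair with $R$ admissible. At an inactive point the oracle returns $g=\nabla f$. This involves only the quadratic terms of \eqref{eq:f}, because a smooth nonnegative function has zero gradient where it vanishes. At an active point, let $j^*$ be the largest $j\in[m]$ with $\psi_{j-1}>0$. The oracle draws $\xi\sim\mathrm{Bernoulli}(p)$ and returns
\begin{equation}\label{eq:g}
g=\nabla f-(\xi/p-1)\,\nabla\bigl[\omega_{R,R'}\,\psi_{j^*-1}\,e_{j^*}^{k(R')}\bigr],
\end{equation}
where $y=U_RY$ and the index $j^*$ is held fixed in the differentiation.

\begin{lemma}\label{lem:valid}
There is an absolute constant $C_1$ such that, for large $\Lambda$ and all values of the secrets, Assumptions~\ref{as:smooth}--\ref{as:noise} hold with smoothness $C_1$, gap $C_1(1+\mu m)$ and variance $C_1^2b^2(1-p)/p$.
\end{lemma}
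\begin{proof}
The first two derivatives of each $\omega_{R,R'}$ tend to zero uniformly as $\Lambda\to\infty$. Smoothness then follows from Lemma~\ref{lem:phi} and \eqref{eq:U}. Every $R$ has unit diagonal, so the quadratic terms of \eqref{eq:f} vanish at every sketch of $W_0$. They are nonnegative everywhere, which gives the gap.

The oracle is unbiased. Consider an active call whose first-layer sketch is $R_0$. By the choice of $\eta$, we have $\range R\subseteq\range R_0$, so buckets of $R$ are unions of buckets of $R_0$. The $Y$-gradient of the bracket in \eqref{eq:g} has norm at most $C$. It is supported on gate and signal buckets of $R$, whose loads are at most $b/\theta$. Multiplication by $R_0$ therefore increases its norm by a factor of at most $b/\theta$. The $Z$-gradient tends to zero as $\Lambda\to\infty$. Finally, $\E(\xi/p-1)^2=(1-p)/p$.
\end{proof}

\subsection{Stationary Points Lie at the End of the Chain}
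Let $x_1,\dots,x_m$ be the columns of $x=\sqrt\kappa X$, and put $\alpha_j=\ip{u_j}{\rho(x_j)}$. In this subsection all $z_j^k$ and $u_j$ are flat. We first study the idealized function $\Phi_0(x)=\Gamma(\alpha)+\frac\lambda2\|x\|^2$.

\begin{lemma}\label{lem:ideal}
For a suitable absolute constant $\lambda$ and large $c$, if $\alpha_m<1/2$ then $\|\nabla_{x_j}\Phi_0(x)\|\ge\lambda/4$ for some $j$.
\end{lemma}
\begin{proof}
Let $Q=1+4\|\Psi'\|_\infty$, $r_0=\sqrt{8Q}$ and $\lambda=1/(2r_0^2)$. Take the least $j$ with $\alpha_j<1/2$. The preceding gate equals $1$, so $q:=-\partial_j\Gamma(\alpha)$ lies in $[1,Q]$. With $r=\sqrt{1+\|x_j\|^2}$,
\[
\ip{\nabla_{x_j}\Phi_0}{x_j}=\lambda(r^2-1)-\frac{q\alpha_j}{r^2},\qquad
\ip{\nabla_{x_j}\Phi_0}{u_j}=\lambda\alpha_jr-\frac{q(\|u_j\|^2-\alpha_j^2)}r .
\]
If $r\ge r_0$, the first expression is at least $\lambda r^2/2-1/8\ge\lambda r^2/4$. If $r<r_0$ and $|\alpha_j|<1/2$, the second is at most $(0.25-0.7)/r_0\le-\lambda/2$. If $\alpha_j\le-1/2$, the second is again at most $-\lambda/2$, since $|\alpha_j|\le\|u_j\|$. The claim follows from $\|x_j\|\le r$ and $\|u_j\|\le2$.
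\end{proof}

\begin{lemma}\label{lem:large}
For a small enough absolute constant $\theta$, large $c$ and then large $\Lambda$, every $W$ with $\alpha_m<1/2$ satisfies $\|\nabla F(W)\|\ge\lambda\mu\sqrt\kappa/8$.
\end{lemma}
\begin{proof}
We may assume that $\|\nabla F(W)\|\le\sqrt\kappa$.

\emph{Step 1: the blocks $\Xi$.} Let $p_c>0$ be the probability that two indices collide. The last term of \eqref{eq:f} contributes to $F$ the quadratic
\[
\frac12\sum_{\ell,i}(\Xi^\ell_{ii}-\Lambda)^2+\frac{p_c}2\sum_\ell\sum_{i\ne j}(\Xi^\ell_{ij})^2 .
\]
The $\Xi$-gradient of the rest of $F$ has norm at most $1$ for large $\Lambda$. So $\Xi$ is within $(\sqrt\kappa+1)/p_c$ of $(\Lambda I,\Lambda I)$. This distance does not depend on $\Lambda$. For large $\Lambda$ we therefore have $\omega_{R,R'}(R\Xi^1,R'\Xi^2)=1$ for every pair. By \eqref{eq:U} and Lemma~\ref{lem:sketch}(c),
\[
\nabla_XF=\mu\sqrt\kappa\,\nabla\Phi(x),\qquad\Phi(x):=\mu^{-1}\E_{R,k}\phi_{R,k}(D_Rx)+\frac\lambda2\|x\|^2,
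\]
where $k$ is uniform and independent of $R$. It remains to show that $\|\nabla\Phi(x)\|\ge\lambda/8$.

Lemma~\ref{lem:buckets}(b) gives $\E\|D_Rw\|^2\le2\|w\|^2$ for every $w$. Hence $\|\nabla\Phi(x)\|\ge\lambda\|x\|-Cm/\mu$, and we may assume that $\|x\|$ is bounded independently of $c$. Let $j$ be the index from Lemma~\ref{lem:ideal}. Let $w\in\R^d$ be a unit vector for which the derivative $\partial$ along $w$ in block $j$ satisfies $\partial\Phi_0\ge\lambda/4$. Write $r_i=\sqrt{1+\|D_Rx_i\|^2}$.

\emph{Step 2: the sum in \eqref{eq:phi}.} At $y=D_Rx$,
\[
\E_ke_i^k-\mu a_i=\frac{\mu\ip{\zeta_i}{x_i}}{r_i},\qquad\zeta_i:=\Bigl(\frac{B_R^\top B_R}{\pi_B}-\frac{A_R^\top A_R}{\pi_A}\Bigr)u_i .
\]
By Lemma~\ref{lem:buckets}(c), $\E\ip{\zeta_i}{x'}^2=o(1)\|x'\|^2$ uniformly in $x'$. The contribution of this sum to $\partial\Phi$ is thus bounded in absolute value by
\[
C\,\E\Bigl[|\ip{\zeta_j}w|+\|D_Rw\|\sum_i|\ip{\zeta_i}{x_i}|\Bigr]=o(1).
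\]

\emph{Step 3: the term $\Gamma$.} The constants in this step do not depend on $\theta$. For admissible $R$,
\[
\partial[\Gamma(a)]=\frac{\partial\Gamma}{\partial a_j}(a)\Bigl(\frac{\ip{A_Ru_j}{A_Rw}}{\pi_Ar_j}-\frac{a_j\ip{D_Rx_j}{D_Rw}}{r_j^2}\Bigr).
\]
The first factor is a bounded Lipschitz function of $a_{j-1},a_j,a_{j+1}$ on $[-2,2]^3$. The expression depends on at most eight inner products: the two displayed, and $\|D_Rx_i\|^2$ and $\ip{A_Ru_i}{A_Rx_i}/\pi_A$ for $|i-j|\le1$.

By Lemma~\ref{lem:buckets} and Markov's inequality, there is an event of probability $1-O(\sqrt\theta)$ on which $R$ is admissible and each of these inner products differs from its unsketched value by at most $\sqrt\theta$ times the product of the norms. On this event $r_i=(1+O(\sqrt\theta))\sqrt{1+\|x_i\|^2}$ and $a_i=\alpha_i+O(\sqrt\theta)$ for $|i-j|\le1$. Hence $\partial[\Gamma(a)]=\partial[\Gamma(\alpha)]+O(\sqrt\theta)$ there. Off this event, the contribution of $R$ is at most $C\|D_Rw\|$, while $|\partial[\Gamma(\alpha)]|\le C$. By Cauchy--Schwarz, this adds an expected error of $O(\theta^{1/4})$.

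Altogether $|\partial\Phi-\partial\Phi_0|\le C\theta^{1/4}+o(1)$. This is at most $\lambda/8$ for small $\theta$ and large $c$.
\end{proof}

\subsection{No Protocol Reaches the End Quickly}
\begin{proposition}\label{prop:hide}
Suppose that
\[
\text{\rm(i)}\quad NT\le\frac{\theta^2mb^2}{20\kappa\mu^2p}\qquad\text{or}\qquad\text{\rm(ii)}\quad T<m .
\]
For large $c$ and then large $\Lambda$, and for every sketch protocol, there are values of the secrets such that $\|\nabla F(\hat W)\|\ge\lambda\mu\sqrt\kappa/8$ with probability at least $0.9$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:large} and averaging over the secrets, it suffices to show that for random secrets the output has $\alpha_m<1/2$ with probability at least $0.95-o(1)$. Steps 1--5 treat case (i).

\emph{Step 1: the pool.} Let $R_1,\dots,R_P$ be the first-layer pool, and let $P_h$ project onto $\range R_h$. For $\mathcal S\subseteq[P]$, let $\Pi_{\mathcal S}$ project onto the span of the signal rows of the sketches in $\mathcal S$. With probability $1-o(1)$, all $R_h$ are typical and
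\begin{equation}\label{eq:pool}
\tr(P_h\Pi_{\mathcal S})\le\kappa^{-1}\tr\Pi_{\mathcal S}+d^{2/3}\qquad\text{for all }\mathcal S\text{ and all }h\notin\mathcal S.
\end{equation}
To see this, condition on $\Pi_{\mathcal S}$. By Lemma~\ref{lem:sketch}(a), $\E P_h$ is a multiple of $I$. Its trace is at most $c$, so $\E P_h\preceq I/\kappa$. The variance of $\tr(P_h\Pi_{\mathcal S})$ is $O(d)$. Under balanced hashing this follows from $P_h=R_h/\kappa$ and Lemma~\ref{lem:sketch}(b). Under independent hashing it follows from Efron--Stein, since resampling one column of the sketch alters at most two of the projections $P_\cB$. Chebyshev's inequality and a finite union bound give \eqref{eq:pool}.

Put $n_0=\lfloor\theta^2Mb/\pi_B\rfloor$, and note that $Mb/\pi_B=b^2/(\kappa\mu^2)$. Draw the $NT$ coins $\xi$ in advance. By (i) and Markov's inequality, fewer than $m(n_0+1)$ of them equal $1$ with probability at least $0.95$. Fix such coins, a first-layer pool as above, the second-layer pool and the private randomness. Only the secrets remain random.

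\emph{Step 2: what one answer reveals.} Suppose that an active call has $a_i<1/8$ for all $i\ge j$. Then $\psi_i=0$ near the query for all $i\ge j$, and locally \eqref{eq:phi} becomes
\begin{equation}\label{eq:local}
\phi_{R,k}=(\text{terms using only the secrets of links }1,\dots,j-1)-\psi_{j-1}(2\mu+e_j^k).
\end{equation}
Also $j^*\le j$. So the answer is determined by the query, the secrets of links before $j$, and $B_Rz_j^k$. If $\xi=0$, the last of these is not needed. Indeed, if $\psi_{j-1}>0$ then $j^*=j$, and the term containing $e_j^k$ cancels in \eqref{eq:g}. If $\psi_{j-1}=0$, then $j^*<j$ and that term has zero value and zero gradient.

\emph{Step 3: simulations.} Order the calls within each round. The \emph{label} of a call is either ``inactive'' or the triple $(h,R,k)$, where $R_h$ is its first-layer sketch, $(R,R')$ is its active pair and $k=k(R')$. In the second case $R$ is typical and $\range R\subseteq\range R_h$. By Lemma~\ref{lem:buckets}(d), all label sequences lie in a set of size $e^{o(d)}$ that does not depend on the secrets.

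For each fixed sequence in this set, we simulate the protocol while disclosing linear functions of the secrets. There is a \emph{current} link $j$, initially $1$, and every call with $\xi=1$ is charged to it. Each of the first $n_0$ calls charged to $j$ discloses $B_Rz_j^k$ if its label is $(h,R,k)$. The next charged call discloses all secrets of link $j$, and after it is answered link $j+1$ becomes current. By the choice of coins, link $m$ is never fully disclosed.

A call labeled inactive is answered from the quadratic terms of \eqref{eq:f}. A call labeled $(h,R,k)$ is answered by \eqref{eq:g}, with \eqref{eq:local} for the current link in place of $\phi_{R,k}$ and with $\psi_i=0$ for $i\ge j$. If the sketch or the block $Z$ of the query is inconsistent with $(h,R,k)$, the simulation stops. The simulation never tests admissibility. By Step 2, each simulated query, and the simulated output, is a function of the data disclosed before it.

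\emph{Step 4: undisclosed gates stay closed.} Fix a label sequence, a moment in its simulation, and a link $i$ that is not fully disclosed. The data disclosed about this link are $\Pi_kz_i^k$ for $k\in[M]$. Here the $\Pi_k$ are deterministic projections onto spans of signal rows, coming from at most $n_0$ typical matrices in total. Hence
\[
\sum_k\tr\Pi_k\le n_0\cdot2\pi_Bd/b\le2\theta^2Md .
\]
Let $\mathcal S_k$ be the set of pool indices in the labels that contribute to $\Pi_k$. Likewise $\sum_k\tr\Pi_{\mathcal S_k}\le2\theta^2Md$. Fix any $h$. By Lemma~\ref{lem:buckets}(d), the range of $\Pi_k$ lies in the sum of $\range\Pi_{\mathcal S_k\setminus\{h\}}$ and a space of dimension at most $2\pi_Bd/b+o(d)$. Adding one dimension to the range of a projection $\Pi$ increases $\tr(P_h\Pi)$ by at most $1$. Using \eqref{eq:pool} and $\pi_B/b\le\theta^2/\kappa$, we obtain
\[
\sum_k\tr(P_h\Pi_k)\le4\theta^2Md/\kappa+o(d).
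\]
Let $\hat u=M^{-1/2}\sum_k\Pi_kz_i^k$. The two trace bounds say that $\E\|\hat u\|^2\le2\theta^2$ and $\E\|P_h\hat u\|^2\le4\theta^2/\kappa+o(1)$. Both $\hat u$ and $u_i-\hat u$ are centered Gaussian vectors with covariance at most $I/d$, and the latter is independent of all disclosed data. Let $w$ be any vector determined by the disclosed data. By Gaussian concentration, with probability $1-e^{-\Omega(d)}$,
\begin{equation}\label{eq:conc}
\|\hat u\|\le2\theta,\qquad\|P_h\hat u\|\le3\theta/\sqrt\kappa,\qquad|\ip{u_i-\hat u}{w}|\le\theta\|w\|/\sqrt\kappa .
\end{equation}
For a call labeled $(h,R,k)$, take $w=A_R^\top\rho(y_i)/\pi_A$. This vector lies in $\range P_h$ and has norm at most $2\sqrt{\kappa/\theta}$ by \eqref{eq:U}. Thus $|a_i|=|\ip{u_i}w|\le8\sqrt\theta<1/8$. For the output, take $i=m$ and $w=\rho(x_m)$, which gives $|\alpha_m|\le3\theta$.

\emph{Step 5: the real run.} There are $e^{o(d)}$ label sequences, and boundedly many calls and links. With probability $1-o(1)$, the conclusions of Step 4 therefore hold in all simulations at once. On this event, compare the real run with the simulation for its own label sequence. If they agree before a call, they make the same query, and by Steps 2 and 4 they receive the same answer. By induction their outputs agree, so the real output has $\alpha_m<1/2$.

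\emph{Case (ii).} Fix any coins and use a different disclosure schedule. Link $t$ is current in round $t$. It is fully disclosed after the queries of that round have been chosen and before they are answered. Link $m$ is never disclosed, Step 4 applies at the start of each round and to the output with $\hat u=0$, and Step 5 is unchanged.
\end{proof}

\subsection{Choice of Parameters}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replace $f$ by $(Lt^2/C_1)f(\cdot/t)$ and $W_0$ by $tW_0$, and scale the oracle accordingly, where
\[
t=\frac{16C_1\eps}{L\lambda\mu\sqrt\kappa}.
\]
The new loss is $L$-smooth, and the gradient bound in Proposition~\ref{prop:hide} becomes $2\eps$. Put $K'=\lambda^2K/(512C_1^2)$. By Lemma~\ref{lem:valid}, the gap and the variance are at most
\[
\frac{\Delta}{2K'}\cdot\frac{1+\mu m}{\mu^2}\qquad\text{and}\qquad\frac{256C_1^2b^2\eps^2}{\lambda^2\mu^2\kappa}\cdot\frac{1-p}p .
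\]
We take $m=\lfloor\mu K'\rfloor$. The gap is then at most $\Delta$ whenever $\mu^{-2}\le K'$.

\emph{The first two terms.} Take $b=\kappa$ and $M=1$. Under balanced hashing $\pi_0=1$. A Poisson variable with integer mean $\kappa$ has median $\kappa$ and is at least $3\kappa$ with probability at most $1/3$. So $\pi_0\ge1/6$ under independent hashing. Thus $\mu^2\in[\theta^2/6,\theta^2]$, and for large $K$ we have $\mu^{-2}\le K'$ and $m=\Omega(K)$. Choose
\[
\frac1p=1+\frac{\lambda^2\mu^2\sigma^2}{256C_1^2\kappa\eps^2},
\]
which makes the variance at most $\sigma^2$. The threshold for $T$ in Proposition~\ref{prop:hide}(ii) is then $\Omega(K)$, and the threshold for $NT$ in (i) is $\Omega(K\sigma^2/\eps^2)$.

\emph{The third term.} Take $p=1$, so that gradients are exact. If $\beta\le100\kappa$, take $b=\kappa$, for which $\pi_0\ge1/6$. Otherwise the hashing is independent, and we take $b=\lfloor\beta/8\rfloor\ge\kappa$. In this case \eqref{eq:beta} gives $\ln K\ge\frac12\beta\ln(\beta/\kappa)$, and so
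\[
\pi_0\ge e^{-\kappa}\frac{\kappa^{b-1}}{(b-1)!}\ge e^{-\kappa}(\kappa/b)^b\ge\exp\bigl(-\tfrac14\beta\ln(\beta/\kappa)\bigr)\ge K^{-1/2}.
\]
In both cases $b=\Omega(\beta)$, and $K'b\pi_B/\kappa\ge1$ once $K$ exceeds an absolute constant. Let $M$ be the largest power of two not exceeding $K'b\pi_B/\kappa$. Then $K'/2<\mu^{-2}\le K'$ and $m\ge\lfloor\sqrt{K'}\rfloor$. The threshold for $NT$ in Proposition~\ref{prop:hide}(i) is
\[
\frac{\theta^2mb^2}{20\kappa\mu^2}=\Omega\Bigl(\frac{\beta^2K^{3/2}}{\kappa}\Bigr).
\]

None of these choices depends on $c$, and all implied constants in this subsection are absolute. Using the instance that corresponds to the largest of the three terms proves the theorem.
\end{proof}

\end{document}
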